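\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\calA{\mathcal{A}}
\def\calI{\mathcal{I}}
\def\calS{\mathcal{S}}
\def\tc{\pi_{\rm TC}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Regret Bound for Temporal Concatenation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Song and Xu that solving the two halves of a finite-horizon Markov decision process separately loses at most $\bar r\tau_\epsilon/(1-\epsilon)$ in expected reward. Here $\bar r$ bounds the reward per step and $\tau_\epsilon$ is the $\epsilon$-diameter. The proof bounds one number, the largest span of the optimal value function, in terms of itself. It uses no coupling, no recursion over phases and no stopping time. A separate example recovers their lower bound and shows that the upper bound is sharp for every diameter and every $\epsilon\in[0,1)$.
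\end{abstract}

\section{Introduction}

We are concerned with the price of cutting a Markov decision process (MDP) in two along its time horizon. In the \emph{temporal concatenation} heuristic of Song and Xu \cite{SX}, each half is solved as a problem of its own, and the two optimal policies are executed one after the other. The halves can be solved in parallel, but the first policy pays no attention to the state it hands to the second.

The main theorem of \cite{SX} bounds the resulting loss, independently of the horizon, when any state distribution can be steered to within $\epsilon$ of any other in $\tau$ steps. Its proof steers one copy of the system towards the distribution of another, removes their common mass, renormalizes what is left, and repeats until the horizon is exhausted. This paper addresses the following question:

\emph{Can the same bound be obtained from a single attempt to reach a single state?}

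{\bf Preview of main results}. It can. Let $D$ be the largest advantage, in optimal future reward, that one state ever has over another at the same time. The loss is at most $D$. From a bad state, try once to reach the state that will be best $\tau$ steps later. The trip forfeits at most $\bar r\tau$. It fails with probability at most $\epsilon$, and a failure costs at most $D$, by the definition of $D$. Hence
\[
D\le \bar r\tau+\epsilon D,
\]
which gives the theorem. We also show that this estimate cannot be improved.

{\bf Organization}. Section \ref{sec:model} sets up the model. Section \ref{sec:main} states the results and compares the proof with earlier arguments, and Section \ref{sec:concl} concludes. The proofs are in Appendix \ref{app}.

{\bf Notation}. We write $[n]=\{0,\ldots,n-1\}$, and $\mathbb I(\cdot)$ for an indicator. For a bounded function $f$ of the state, $\sup f$ and $\inf f$ are taken over all states, and their difference is the \emph{span} of $f$.

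\section{Problem Formulation and Performance Metric}\label{sec:model}

\subsection{System Set-up}

The model and Definitions \ref{def:tc}--\ref{def:diam} are those of \cite{SX}. An instance $\calI_0$ has a finite or countable state space $\calS$, an action set $\calA$, and an even horizon $T$. At time $t\in[T]$, action $a_t$ earns $R_t=R_t(a_t,S_t,Y_t^R)\in[0,\bar r]$ and moves the system to $S_{t+1}=p_t(a_t,S_t,Y^S_t)$, where $Y^R_t$ and $Y^S_t$ are fresh noise variables. Both rewards and transitions may depend on time. A policy chooses $a_t=\pi(t,S_t,Y^P)$ using an independent random seed $Y^P$. Its expected total reward from $S_0\sim\mu_0$ is $V(\calI_0,\pi,\mu_0)$, and it is \emph{optimal} if it maximizes this quantity for every $\mu_0$. As in \cite{SX}, optimal policies are taken to exist.

Define the value functions by $v_T=0$ and
\begin{equation}\label{eq:bellman}
v_t(s)=\sup_{a\in\calA}\E\left[R_t(a,s,Y^R_t)+v_{t+1}\big(p_t(a,s,Y^S_t)\big)\right],
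\end{equation}
so that $0\le v_t\le\bar r(T-t)$. We use two textbook facts \cite[Chapter 4]{Put}. First, under any policy and any starting distribution,
\begin{equation}\label{eq:dp}
\E[v_t(S_t)]\ \ge\ \E\left[R_t+\cdots+R_{u-1}+v_u(S_u)\right],\qquad t\le u\le T.
\end{equation}
The case $u=t+1$ follows from \eqref{eq:bellman}, and the rest by summing. Second, $v_t(s)$ is the optimal expected reward from state $s$ at time $t$. Indeed, \eqref{eq:dp} with $u=T$ shows that no policy earns more, and nearly maximizing \eqref{eq:bellman} at each step comes arbitrarily close.

\subsection{Temporal Concatenation}

\begin{definition}[Temporal concatenation]\label{def:tc}
Put $h=T/2$. Let $\pi_1^*$ and $\pi_2^*$ be any optimal policies for the restrictions of $\calI_0$ to the times $\{0,\ldots,h-1\}$ and $\{h,\ldots,T-1\}$. The policy $\tc$ runs $\pi^*_1$ and then $\pi^*_2$, with independent seeds.
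\end{definition}

\subsection{Performance Metric}

\begin{definition}[Regret]
With $\pi^*$ optimal for $\calI_0$, the regret is
\[
\Delta(\calI_0,\mu_0)=V(\calI_0,\pi^*,\mu_0)-V(\calI_0,\tc,\mu_0).
\]
\end{definition}

\section{Main Results}\label{sec:main}

The regret is controlled by the time needed to steer the system.

\begin{definition}[$\epsilon$-Diameter]\label{def:diam}
The $\epsilon$-diameter $\tau_\epsilon(\calI_0)$ is the least integer $\tau\ge0$ with the following property. For every $t\in[T-\tau]$ and all distributions $\nu,\nu'$ on $\calS$, some policy started from $S_t\sim\nu$ brings the law of $S_{t+\tau}$ within total variation distance $\epsilon$ of $\nu'$.
\end{definition}

Our purpose is to reprove the following result.

\begin{theorem}[Upper bound; {\cite[Theorem 1]{SX}}]\label{thm:upper}
For every instance $\calI_0$, initial distribution $\mu_0$ and $\epsilon\in[0,1)$,
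\[
\Delta(\calI_0,\mu_0)\le\frac{\bar r\,\tau_\epsilon(\calI_0)}{1-\epsilon}.
\]
In particular, $\Delta(\calI_0,\mu_0)\le\bar r\,\tau_0(\calI_0)$.
\end{theorem}

The statement in \cite{SX} also assumes $\tau_\epsilon(\calI_0)\le T/2$, which we do not need. Moreover, our proof invokes Definition \ref{def:diam} only for point masses.

The second result concerns sharpness and plays no part in the proof of the first.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\bar r>0$, $\eta\in(0,\bar r/2)$, an integer $d\ge1$ and a rational $q\in[0,1)$. Let $G\ge1$ be geometric with success probability $1-q$. There are a time-homogeneous MDP with largest reward $\bar r$ and an initial distribution $\mu_0$ such that, for every even $T>2d$, we have $\tau_\epsilon(\calI_0)=d$ for all $\epsilon\in[q,1)$, and
\begin{equation}\label{eq:lower}
\Delta(\calI_0,\mu_0)=(\bar r-\eta)\,\E\min\{dG,T/2\}-\eta\,\Pr(dG<T/2).
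\end{equation}
\end{theorem}

We take $q$ rational only because the transition noise in \cite{SX} is uniform on a finite set. For $q=0$, the regret \eqref{eq:lower} is $d\bar r-(d+1)\eta$. Given $d\ge5$ and $\sigma\in(0,\bar r/2)$, the choice $\eta=(2\bar r+\sigma)/(d+1)<\bar r/2$ makes this $(d-2)\bar r-\sigma$, which recovers \cite[Theorem 2]{SX}. Letting instead $T\to\infty$, $\eta\downarrow0$ and $q\uparrow\epsilon$ shows that the supremum of the regret over instances with $\epsilon$-diameter $d$ is exactly $\bar rd/(1-\epsilon)$.

Both theorems are proved in Appendix \ref{app}.

\subsection{Related Work}

The closest work is the original proof \cite[Appendix A.1]{SX}, the only earlier proof of Theorem \ref{thm:upper} that we know of. We keep two of its ideas: reducing the regret to a difference of values at the cut, and bounding a value from below by steering for $\tau$ steps. What we replace is the proof of its key estimate, Lemma 4. There the steering target is the state distribution of an optimally controlled second copy. The two distributions are split into a common part and residuals, the residuals are normalized, and the construction is repeated over $\lfloor T/\tau\rfloor$ phases to produce a geometric series. Here the target is a single state, so there is no second copy and nothing to split. Taking the maximum over time at the outset removes the phases. The device behind Theorem \ref{thm:lower}, a small bonus that lures the first policy into a slow state, is also from \cite{SX}; we modify the instance to obtain the exact constant.

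Bounding the span of a value function by the cost of travelling to a better state is a standard argument for time-homogeneous MDPs; see Jaksch, Ortner and Auer \cite{JOA} and Bartlett and Tewari \cite{BT}. For time-varying MDPs, the idea of aiming at the best future state appears in Zhang, Nakahira and Qu \cite[Proposition 3.3]{ZNQ}. They use a stopping time to bound the span by the expected time needed to hit the moving set $\arg\max v_t$. One could derive the required span bound along that route, by constructing a policy that makes repeated attempts and comparing its hitting time with a geometric variable. Our proof needs neither their proposition nor these further steps, since it never specifies what to do after a failed attempt.

Finally, the factor $\epsilon$ in front of the span is familiar from Doeblin's argument for Markov chains and from span contraction for MDPs \cite[Section 6.6]{Put}. Alden and Smith \cite{AS} use a Doeblin coefficient to bound the error of rolling horizon policies in nonhomogeneous MDPs. We claim no novelty for these ingredients, or for the common device of absorbing a term into the left-hand side. The contribution is the direct proof that they give in combination.

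\section{Conclusion}\label{sec:concl}

The regret bound for temporal concatenation follows from two inequalities, $\Delta\le D$ and $D\le\bar r\tau_\epsilon+\epsilon D$. By Theorem \ref{thm:lower}, they lose nothing in the worst case. A better horizon-independent guarantee must therefore use more about the instance than $\bar r$ and one $\epsilon$-diameter.

\appendix
\section{Proofs of Main Results}\label{app}

The upper bound charges $\bar r\tau$ for one trip and $D$ for its failure. The lower bound uses an instance in which a trip earns nothing and a failure sends the agent back to its start, so that both charges are nearly exact.

\subsection{Proof of Theorem \ref{thm:upper}}

Let $\tau=\tau_\epsilon(\calI_0)$ and
\[
D=\max_{0\le t\le T}\,(\sup v_t-\inf v_t)<\infty .
\]

\emph{Step 1: $\Delta(\calI_0,\mu_0)\le D$.} In the first half, $\tc$ earns at least as much as $\pi^*$ in expectation, because $\pi_1^*$ is optimal there. In the second half, $\pi^*$ earns at most $\sup v_h$ by \eqref{eq:dp}, and $\tc$ earns at least $\inf v_h$, because $\pi_2^*$ is optimal from every state.

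\emph{Step 2: $D\le\bar r\tau+\epsilon D$.} Let $t$ attain the maximum defining $D$. If $t+\tau\ge T$, then $0\le v_t\le\bar r\tau$ and the claim is clear. Otherwise, take any states $s$ and $x$. By Definition \ref{def:diam} for the point masses at $s$ and $x$, some policy started from $S_t=s$ has $\Pr(S_{t+\tau}\ne x)\le\epsilon$. Rewards are nonnegative, and missing $x$ lowers $v_{t+\tau}$ by at most $D$, so \eqref{eq:dp} gives
\[
v_t(s)\ \ge\ \E[v_{t+\tau}(S_{t+\tau})]\ \ge\ v_{t+\tau}(x)-\epsilon D .
\]
Since $s$ and $x$ are arbitrary,
\[
\inf v_t+\epsilon D\ \ge\ \sup v_{t+\tau}\ \ge\ \sup v_t-\bar r\tau,
\]
where the last inequality holds because $\sup v_k\le\bar r+\sup v_{k+1}$ for each $k$, by \eqref{eq:bellman}. This proves Step 2.

Together the two steps give $\Delta(\calI_0,\mu_0)\le D\le\bar r\tau/(1-\epsilon)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\calS=\calA=\{0,\ldots,d\}$ and $c=\bar r-\eta$, so that $c>\eta$. The system starts in state $0$, and action $a$ has the following effect.
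\begin{itemize}
\item In state $0$, the system moves to $a$. The reward is $c+\eta$ if $a=d$, which we call a \emph{jump}, and $c$ otherwise.
\item In state $1$, the reward is $0$. With probability $1-q$ the action \emph{succeeds} and the system moves to $a$. Otherwise it moves to $d$.
\item In a state $i\ge2$, the reward is $0$ and the system moves to $i-1$.
\end{itemize}

\emph{Diameter.} Given a target distribution $\nu'$, use the seed to draw $X\sim\nu'$. Play action $0$ for $d-1$ steps and then action $X$. From state $0$ this ends at $X$. From a state $i\ge1$, the $i$th action is taken in state $1$, and if it succeeds the system again ends at $X$. The final state thus equals $X$ with probability at least $1-q$, so its law is within $q$ of $\nu'$. On the other hand, state $0$ cannot be reached from state $d$ in fewer than $d$ steps. Hence $\tau_\epsilon(\calI_0)=d$ for $q\le\epsilon<1$.

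\emph{Regret.} A jump and the step after it together pay $c+\eta<2c$, and every other step pays at most $c$. So any $n\ge1$ consecutive steps pay at most $nc+\eta$, with equality only if the last is a jump. From state $0$, equality is achieved by staying for $n-1$ steps and then jumping. It follows that $\pi^*$ earns $2hc+\eta$, and that $\pi_1^*$ earns $hc+\eta$ and ends with $S_h=d$ almost surely.

Starting from state $d$, every $d$th action is taken in state $1$ until one succeeds. The first success therefore takes $dG$ steps, with $G$ as in the theorem, and these steps earn nothing. Playing action $0$ until then leads to state $0$, from which the maximum $(h-dG)c+\eta$ is collected if $dG<h$. Consequently
\begin{align*}
\Delta(\calI_0,\mu_0)&=(2hc+\eta)-(hc+\eta)-\E\big[\big((h-dG)c+\eta\big)\,\mathbb I(dG<h)\big]\\
&=c\,\E\min\{dG,h\}-\eta\,\Pr(dG<h),
\end{align*}
which is \eqref{eq:lower}. \qed

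\end{document}
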